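# Splitting of Nash Equilibria under Smoothing for Equilibrium Problems with Shared Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** An equilibrium problem with a shared P-matrix linear complementarity constraint can be approximated by smooth Nash equilibrium problems. We ask how many equilibria of the smoothed problems can converge to the same point. Suppose that $N$ leaders control $n_1,\dots,n_N$ variables, $n$ in total, and have $C^2$ objective functions and polyhedral strategy sets. We show that, for generic linear terms, at most $n!/(n_1!\cdots n_N!)$ stationary Nash equilibria can do so. For two leaders this bound is sharp. It is attained by global Nash equilibria on an open set of convex linear-quadratic games with $n$ complementarity constraints. For generic two-leader linear-quadratic games, we also find the exact maximum number of stationary equilibria whose limits have given active sets with $b$ degenerate indices. It is $2^b-b$ when both leaders have at least $b$ variables. Finally, on an open set of two-leader games with linear objective functions and unconstrained strategies, the original game has exactly one global Nash equilibrium, while every smoothed game has at least $2\binom{n-2}{n_1-1}$.

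**keywords:** Equilibrium problem with equilibrium constraints, Nash equilibrium problem, P-matrix linear complementarity problem, smoothing approximation, number of equilibria, real solutions of polynomial systems.

## 1 Introduction

In a multi-leader-follower game, several leaders compete while anticipating the reaction of common followers. When this reaction is described by a complementarity system, each leader faces a mathematical program with equilibrium constraints (MPEC), and the game is an equilibrium problem with equilibrium constraints (EPEC). If the system is linear with a P-matrix, the reaction is a piecewise linear function of the leaders' strategies. The EPEC is then a Nash equilibrium problem (NEP) with nonsmooth objective functions.

A standard remedy for the nonsmoothness is to replace each condition $y_iw_i=0$ by $y_iw_i=\mu^2$ and let $\mu$ tend to zero. For one leader, this method was analyzed by Facchinei, Jiang and Qi [5] and by Chen and Fukushima [3]. Bouza and Still [2] proved that, under generic assumptions, a local minimizer of an MPEC is approximated by a locally unique solution of the smoothed problem.

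Hu and Fukushima [8] carried the method over to EPECs with a shared P-matrix constraint. They showed that limits of global Nash equilibria of the smoothed games are global Nash equilibria, and obtained corresponding results for stationary equilibria under an additional assumption on the Jacobians. Hori, Tsuyuguchi and Fukuda [7] treated nonlinear followers. Herty, Steffensen and Thünen [6] proved that the smoothed equilibrium is unique for a class of quadratic games in which the follower has a diagonal matrix and all leaders put the same nonnegative weights on its response.

The convergence theorems of [7, 8] describe where smoothed equilibria go, but not how many go to the same place. We call this number the *splitting number* of the limit point. It matters for continuation in $\mu$, since different branches with a common limit lie within $O(\mu)$ of each other. For $C^2$ objective functions and polyhedral strategy sets, we prove the following.

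- For generic linear terms, every splitting number is at most $n!/(n_1!\cdots n_N!)$, however many complementarity constraints there are (Theorem 4.1).
- For two leaders, the value $\binom n{n_1}$ is attained by global Nash equilibria on an open set of convex linear-quadratic games (Theorem 5.2).
- For generic two-leader linear-quadratic games, add up the splitting numbers of all points with given active sets and $b$ degenerate indices. The largest possible sum is given by formula (9) (Theorems 4.3 and 5.3).
- Smoothing does not preserve uniqueness. On an open set of two-leader games with linear objective functions and unconstrained strategies, a unique global Nash equilibrium splits into at least $2\binom{n-2}{n_1-1}$ global Nash equilibria (Theorem 6.3). For $n_1=n_2$ this exceeds half of the upper bound.

For three or more leaders we do not determine the exact maximum.

Root counts have been applied to games before. McKelvey and McLennan [10] found the maximal number of regular totally mixed equilibria of a finite game, and Nie, Ranestad and Tang [12] computed algebraic degrees of generalized NEPs given by generic polynomials. Like [10], we combine a complex root count with constructions in which all roots are real. Our equations are far from generic, however, because all leaders share one matrix. Moreover, the roots must lie in a cube on which this matrix satisfies the P-matrix condition. To our knowledge, splitting numbers have not been studied before.

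Section 2 collects preliminaries, and Section 3 reduces the counting problem to a limit system. Section 4 gives the upper bounds, and Section 5 shows that they are attained for two leaders. Section 6 deals with unique equilibria. Section 7 contains examples, and Section 8 concludes.

Notations: Gradients are column vectors, and $\nabla$ applied to a mapping gives its transposed Jacobian. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean or spectral norm. Vector inequalities are componentwise. The affine hull, its direction space and the relative interior of a convex set are denoted by $\mathrm{aff}$, $\mathrm{lin}$ and $\mathrm{ri}$. A dot marks a variable in a linearized equation. A solution of a square system is *nonsingular* if the Jacobian is nonsingular there.

## 2 Preliminaries

### 2.1 EPECs with a Shared P-Matrix Constraint

Leader $\nu=1,\dots,N$ chooses $x^\nu$ in a nonempty polyhedron $X^\nu\subseteq R^{n_\nu}$, where $n_\nu\ge1$. We put $x=(x^1,\dots,x^N)\in R^n$ and $X=\prod_\nu X^\nu$. Given the other strategies $x^{-\nu}$, leader $\nu$ solves

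$$
\begin{aligned}
&\underset{x^\nu,\,y}{\text{minimize}}&&\theta_\nu(x,y)+(g^\nu)^Tx^\nu\\
&\text{subject to}&&x^\nu\in X^\nu,\quad w=My+Kx+q\ge0,\quad y\ge0,\quad y^Tw=0 .
\end{aligned}\tag{1}
$$

Here $\theta_\nu$ is twice continuously differentiable, $K=(K_1,\dots,K_N)$, and $M\in R^{m\times m}$ is a P-matrix. This means that all principal minors of $M$ are positive or, equivalently, that $y_i(My)_i\le0$ for all $i$ implies $y=0$ [4].

Fischer-Burmeister smoothing with parameter $\mu>0$ replaces the complementarity system by

$$
w=My+Kx+q,\qquad y>0,\quad w>0,\qquad y_iw_i=\mu^2\quad(i=1,\dots,m).\tag{2}
$$

**Proposition 2.1.** [3, 8] *For every $x$, the complementarity system in (1) has a unique solution $y_0(x)$, and (2) has a unique solution $y_\mu(x)$. For $\mu>0$ the function $y_\mu$ is continuously differentiable. Moreover, $y_\mu(x')\to y_0(x)$ as $(x',\mu)\to(x,0)$.*

For $\mu\ge0$, let $\mathrm{NEP}_\mu$ be the game in which leader $\nu$ minimizes $\theta_\nu(x,y_\mu(x))+(g^\nu)^Tx^\nu$ over $X^\nu$. A *global Nash equilibrium* is a point at which every leader attains a global minimum. Limits, as $\mu\downarrow0$, of global Nash equilibria of $\mathrm{NEP}_\mu$ are global Nash equilibria of $\mathrm{NEP}_0$ [8, Theorem 4.5].

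For $d\in[0,1]^m$, put $D=\mathrm{diag}(d)$ and

$$R(d)=(I-D+DM^T)^{-1}D .$$

The inverse exists because the determinant is a convex combination of principal minors of $M$. At the solution of (2), define $d_\mu(x)\in(0,1)^m$ by $d_i=y_i/(y_i+w_i)$. Differentiating (2) gives $(I-D)\dot y+D\dot w=0$, and hence $\nabla y_\mu(x)=-K^TR(d_\mu(x))$. Define $F=(F^1,\dots,F^N)$ by

$$
F^\nu(x,y,d)=\nabla_{x^\nu}\theta_\nu(x,y)+g^\nu-K_\nu^TR(d)\nabla_y\theta_\nu(x,y).
$$

A point $x\in X$ is a *stationary Nash equilibrium* of $\mathrm{NEP}_\mu$ if $-F(x,y_\mu(x),d_\mu(x))$ is normal to $X$ at $x$. The set of these points is denoted by $S_\mu$. It contains all global Nash equilibria of $\mathrm{NEP}_\mu$.

The game is *linear-quadratic* (LQ) if

$$
\theta_\nu(x,y)=\tfrac12(x^\nu)^TH_{\nu\nu}x^\nu+\sum_{\nu'\ne\nu}(x^\nu)^TH_{\nu\nu'}x^{\nu'}+(c^\nu)^Ty
$$

with symmetric $H_{\nu\nu}$. Its *data* are $(H,g,c,M,K,q)$. We call an LQ game *convex* if, for every $\mu\ge0$, each objective function of $\mathrm{NEP}_\mu$ is strongly convex in the leader's own variable. In a convex game, every point of $S_\mu$ is a global Nash equilibrium.

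### 2.2 Numbers of Solutions of Polynomial Systems

We use the multihomogeneous Bézout bound and the Kushnirenko-Bernstein bound.

**Proposition 2.2.** [11] *Divide the variables of a square polynomial system into groups of sizes $m_1,m_2,\dots$, and let the $i$th equation have degree at most $\delta_{ij}$ in the $j$th group. The number of nonsingular complex solutions is at most the coefficient of $\prod_j\zeta_j^{m_j}$ in $\prod_i\sum_j\delta_{ij}\zeta_j$.*

**Proposition 2.3.** [1] *Suppose that all exponent vectors of $b$ polynomials in $b$ variables lie in a polytope $\Delta$. Then they have at most $b!\,\mathrm{vol}(\Delta)$ nonsingular common complex zeros with all coordinates nonzero.*

## 3 Splitting Numbers and the Limit System

**Definition 3.1.** The *splitting number* of $\bar x\in X$ is

$$
\mathrm{sp}(\bar x)=\lim_{\epsilon\downarrow0}\ \limsup_{\mu\downarrow0}\ \#\{x\in S_\mu\mid\|x-\bar x\|<\epsilon\}.
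$$

For $\mathcal C\subseteq X$, we put $\mathrm{sp}(\mathcal C)=\sum_{x\in\mathcal C}\mathrm{sp}(x)$.

Let $\mathcal F=\prod_\nu\mathcal F^\nu$ be a nonempty face of $X$, and let $(\alpha,\beta,\gamma)$ be a partition of $\{1,\dots,m\}$. The associated *cell* $\mathcal C$ consists of those $x\in\mathrm{ri}\,\mathcal F$ at which the solution of the complementarity system satisfies

$$y_\alpha>0,\qquad y_\beta=w_\beta=0,\qquad w_\gamma>0 .$$

The cells partition $X$. We write $b=|\beta|$ for the number of *degenerate indices*.

Let $\mathcal A$ be the affine set of triples $(x,y,w)$ such that

$$x\in\mathrm{aff}\,\mathcal F,\qquad w=My+Kx+q,\qquad y_{\beta\cup\gamma}=0,\qquad w_{\alpha\cup\beta}=0 .$$

Since $M_{\alpha\alpha}$ is nonsingular, $x$ determines $(y,w)$ on $\mathcal A$, and we identify the triple with $x$. Let $\Pi$ be the orthogonal projection onto $\mathrm{lin}\,\mathcal F$. The *limit system* is

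$$
\Psi(x,d_\beta):=\Pi F(x,y,d)=0,\qquad x\in\mathcal A,\quad d_\beta\in[0,1]^\beta,\tag{3}
$$

where $d_\alpha=\mathbf 1$ and $d_\gamma=0$.

**Definition 3.2.** The game is *transversal* if the following conditions hold for every face and partition with $\mathcal A\neq\emptyset$.

(T1) The linear map $(\dot x,\dot y_\alpha,\dot w_\gamma)\mapsto K\dot x+M_{\cdot\alpha}\dot y_\alpha-I_{\cdot\gamma}\dot w_\gamma$, with $\dot x\in\mathrm{lin}\,\mathcal F$, is onto $R^m$.

(T2) Every solution of (3) is nonsingular, has $d_\beta\in(0,1)^\beta$, and has $x\notin\mathrm{aff}\,\mathcal F'$ for all proper faces $\mathcal F'$ of $\mathcal F$.

Under (T1) we have $\dim\mathcal A=\dim\mathcal F-b$. Hence $b\le n$, and (3) is a square system. The next proposition is what we mean by "generic linear terms".

**Proposition 3.3.** *Fix $\theta_\nu$, $X$, $M$ and $K$. For almost every $q$, the game is transversal for almost every $g$.*

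*Proof.* There are finitely many faces and partitions. If the map in (T1) is not onto, then $\mathcal A\ne\emptyset$ confines $q$ to a proper affine subspace. So (T1) holds throughout for almost every $q$. Fix such a $q$.

The vector $g$ enters $\Psi$ only through the additive term $\Pi g$. The remaining part of $\Psi$ is a $C^1$ map between spaces of equal dimension, so its critical values form a null set by Sard's theorem. The points with $d_\beta$ on the boundary of the cube, or with $x\in\mathrm{aff}\,\mathcal F'$, lie in finitely many affine sets of smaller dimension; in the second case this follows from (T1) for $\mathcal F'$. Their images are also null. Thus (T2) holds for almost every $g$. $\square$

Call a solution $(\bar x,\bar d_\beta)$ of (3) *simple* if (T1) holds for its cell, $\bar x\in\mathcal C$, $\bar d_\beta\in(0,1)^\beta$, and the solution is nonsingular.

**Lemma 3.4.** *Let $(\bar x,\bar d_\beta)$ be a simple solution. For all small $\mu>0$, there is exactly one $x(\mu)\in\mathrm{ri}\,\mathcal F$ with $\Pi F(x,y_\mu(x),d_\mu(x))=0$ such that $(x,d_\mu(x))$ lies in a fixed small neighborhood of $(\bar x,\bar d)$. We have $(x(\mu),d_\mu(x(\mu)))=(\bar x,\bar d)+O(\mu)$. In an LQ game, simple solutions persist under small changes of the data.*

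*Proof.* Take $(x,y_\alpha,w_\gamma,d_\beta)$ as unknowns, with $x\in\mathrm{aff}\,\mathcal F$, and put

$$
\begin{aligned}
&w_i=\mu^2/y_i,&&d_i=y_i^2/(y_i^2+\mu^2)&&(i\in\alpha),\\
&y_i=\mu^2/w_i,&&d_i=\mu^2/(w_i^2+\mu^2)&&(i\in\gamma),\\
&y_i=\mu\sqrt{d_i/(1-d_i)},&&w_i=\mu\sqrt{(1-d_i)/d_i}&&(i\in\beta).
\end{aligned}
$$

For $\mu>0$ these formulas say precisely that $y_iw_i=\mu^2$ and $d_i=y_i/(y_i+w_i)$. The equations $w=My+Kx+q$ and $\Pi F(x,y,d)=0$ now form a square system that is $C^1$ near the given solution and $\mu=0$.

At $\mu=0$, the first group of equations defines $\mathcal A$, and the second restricts to (3). A vector in the kernel of the Jacobian is therefore tangent to $\mathcal A\times R^\beta$ and annihilated by the derivative of $\Psi$, so it is zero. All assertions follow from the implicit function theorem and Proposition 2.1. $\square$

**Proposition 3.5.** *Let $\bar x$ belong to the cell $\mathcal C$.*

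(a) *If $\mathcal F=X$, then distinct simple solutions $(\bar x,d_\beta)$ give distinct points $x(\mu)\in S_\mu$ for all small $\mu$. Hence $\mathrm{sp}(\bar x)$ is at least their number.*

(b) *If the game is transversal, then $\mathrm{sp}(\bar x)$ is at most the number of solutions $(\bar x,d_\beta)$ of (3), and this number is finite.*

*Proof.* On $\mathrm{ri}\,X$, stationarity means $\Pi F=0$. The branches are distinct because $d_\mu(x(\mu))$ has distinct limits along them. This proves (a).

In (b), the solutions are isolated in a compact cube, and so are finitely many. Let $x^k\in S_{\mu_k}$ with $x^k\to\bar x$ and $\mu_k\downarrow0$. Along a subsequence, $d_{\mu_k}(x^k)\to\bar d$, and all $x^k$ lie in the relative interior of one face $\mathcal F^*\supseteq\mathcal F$. Clearly $\bar d_\alpha=\mathbf 1$ and $\bar d_\gamma=0$. Passing to the limit shows that $(\bar x,\bar d_\beta)$ solves the limit system of $\mathcal F^*$. By (T2), $\mathcal F^*=\mathcal F$ and the solution is simple. By Lemma 3.4, $x^k$ lies on its branch for large $k$.

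Consequently, for small $\epsilon$ and $\mu$, every point of $S_\mu$ within distance $\epsilon$ of $\bar x$ lies on one of these finitely many branches. $\square$

## 4 Upper Bounds on Splitting Numbers

We first write (3) in polynomial form. Put $c^\nu=\nabla_y\theta_\nu(x,y)$. The vector $u=R(d)c^\nu$ is the unique solution of

$$(I-D)u=Dv,\qquad v=c^\nu-M^Tu .$$

For $d_\beta\in(0,1)^\beta$, this reads $u_\gamma=0$, $v_\alpha=0$ and $v_\beta=Tu_\beta$, where $T=\mathrm{diag}(t)$ and $t_i=(1-d_i)/d_i$. Eliminate $u_\alpha$, and write $u^\nu,v^\nu\in R^\beta$ for the remaining components. Then (3) becomes

$$
Tu^\nu=v^\nu:=\tilde c^\nu-\tilde M^Tu^\nu\qquad(\nu=1,\dots,N),\tag{4}
$$

$$
\ell_\nu(u^\nu;x)=0\qquad(\nu=1,\dots,N).\tag{5}
$$

Here $\tilde M$ is the Schur complement of $M_{\alpha\alpha}$ in the principal submatrix on $\alpha\cup\beta$, and $T+\tilde M^T$ is nonsingular. The map $\ell_\nu$ has $\dim\mathcal F^\nu\le n_\nu$ components and is affine in $u^\nu$. In an LQ game, $\tilde c^\nu$ is constant and $\ell_\nu$ is jointly affine in $(u^\nu,x)$. The important feature of (4) is that all leaders share the same $t$.

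**Theorem 4.1.** *In a transversal game, every $\bar x\in X$ satisfies*

$$
\mathrm{sp}(\bar x)\le\frac{n!}{n_1!\cdots n_N!}.\tag{6}
$$

*Proof.* By Proposition 3.5, it suffices to count the solutions $t$ of (4)–(5) with $x=\bar x$ fixed. We may assume $b\ge1$. Let $u^\nu(t)$ solve (4).

At each solution, the Jacobian of $t\mapsto(\ell_\nu(u^\nu(t);\bar x))_{\nu}$ has rank $b$, by (T2). Select $b$ independent rows, and let $k_\nu\le n_\nu$ of them belong to leader $\nu$. Group the solutions according to $k=(k_1,\dots,k_N)$.

Fix a group, and replace $\ell_\nu$ by $k_\nu$ linear combinations of its components. At each member of the group, the resulting Jacobian determinant is a nonzero polynomial in the coefficients of these combinations. Thus one choice of coefficients makes all members nonsingular solutions of a square system in $(t,u^1,\dots,u^N)$.

Apply Proposition 2.2, with a group of variables for each $t_i$ and a group for each vector $u^\nu$. The number of members is at most the coefficient of $\prod_i h_i\prod_\nu\zeta_\nu^b$ in

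$$
\prod_{\nu=1}^N\Big(\zeta_\nu^{k_\nu}\prod_{i\in\beta}(h_i+\zeta_\nu)\Big),
$$

which is $b!/(k_1!\cdots k_N!)$.

The sum of these numbers over $k$ counts words of length $b$ in which the letter $\nu$ occurs at most $n_\nu$ times. Each such word is a prefix of a word of length $n$ in which $\nu$ occurs exactly $n_\nu$ times. This gives (6). $\square$

**Remark 4.2.** For $N=1$, the bound equals one, in agreement with [2]. If $M$ is diagonal, then (5) at a fixed $\bar x$ is affine in the variables $1/(t_i+M_{ii})$, so it has at most one isolated solution. Thus splitting in a transversal game requires both several leaders and a nondiagonal matrix.

Next we count all branches that end in a cell, for two leaders. For $0\le b\le n$, put

$$
p_1=\max(0,b-n_2),\qquad p_2=\max(0,b-n_1).\tag{7}
$$

Then $p_1+p_2\le b$. We divide $\{1,\dots,b\}$ into *classes*:

$$
\text{a class }C_1\text{ of size }p_1,\quad\text{a class }C_2\text{ of size }p_2,\quad\text{and }b-p_1-p_2\text{ singletons}.\tag{8}
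$$

Define

$$
B(b;n_1,n_2)=1+\sum_{k=p_1}^{b-p_2}\left(\binom bk-1\right)=2^b-\sum_{C}\ \sum_{k<|C|}\binom bk,\tag{9}
$$

where $C$ runs through the classes. In particular, $B=2^b-b$ for $b\le\min(n_1,n_2)$, and $B=\binom n{n_1}$ for $b=n$.

**Theorem 4.3.** *In a transversal LQ game with two leaders, every nonempty cell $\mathcal C$ with $b$ degenerate indices satisfies $\mathrm{sp}(\mathcal C)\le B(b;n_1,n_2)$.*

*Proof.* By Proposition 3.5, it suffices to bound the size of an arbitrary nonempty finite set of solutions of (3). If $b=0$, then $\Psi$ is affine and the claim is clear. Let $b\ge1$.

*Step 1: reduction to $b$ quadratic equations.* By (T2), the affine equations (5) are independent. They define an affine subset of $\mathcal A\times R^b\times R^b$ of dimension $b$. Parametrize it by $\psi\in R^b$, so that $u^\nu=a^\nu+P_\nu\psi$.

Its direction space contains every direction with $\dot x=0$ and $\dot u^1=0$ for which $\dot u^2$ satisfies at most $n_2$ given linear equations. Hence $\dim\ker P_1\ge p_1$. Likewise, $\dim\ker P_2\ge p_2$. By (4), each solution gives a zero of

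$$
Q_i(\psi)=u_i^1v_i^2-u_i^2v_i^1\qquad(i\in\beta).\tag{10}
$$

If $u^1_i=u^2_i=0$ at a solution, then $\partial u^\nu/\partial t_i=0$ for both $\nu$, contrary to (T2). Hence $\psi$ determines $t$, and distinct solutions give distinct zeros.

These zeros are nonsingular. Indeed,

$$
\dot Q_i=u_i^1(\dot v_i^2-t_i\dot u_i^2)-u_i^2(\dot v_i^1-t_i\dot u_i^1).
$$

If $\dot Q=0$, there are numbers $\dot t_i$ such that $\dot v_i^\nu-t_i\dot u_i^\nu=\dot t_iu_i^\nu$ for both $\nu$. Then $(\dot x,\dot t,\dot u)$ solves the linearization of (4)–(5), and vanishes by (T2).

*Step 2: a normal form.* Nonsingular zeros survive small changes of $P_1$ and $P_2$. Write $P_\nu$ as a product of a $b\times(b-p_\nu)$ matrix and a $(b-p_\nu)\times b$ matrix. Since $p_1+p_2\le b$, the determinant of $P_1+P_2$ is a nonzero polynomial in these factors. We may therefore assume that $P_1+P_2$ is nonsingular.

The matrix $P=(P_1+P_2)^{-1}P_1$ has $p_1$ independent eigenvectors for the eigenvalue $0$, and $p_2$ for the eigenvalue $1$. In a basis beginning with these vectors, $P$ is block triangular. Keeping $P_1+P_2$ fixed, perturb the last diagonal block so that its eigenvalues are simple and different from $0$ and $1$. Then $P$ is diagonalizable over the complex numbers.

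In the coordinates of an eigenbasis,

$$
P_1\psi=\sum_j\omega_j\psi_jr_j,\qquad P_2\psi=\sum_j(1-\omega_j)\psi_jr_j,
$$

for some vectors $r_j$, where $\omega_j$ is constant on each class (8). The quadratic part of $Q_i$ is $A_i(P_1\psi,P_2\psi)$ for an alternating bilinear form $A_i$. It therefore equals

$$
\sum_{j<k}(\omega_j-\omega_k)A_i(r_j,r_k)\,\psi_j\psi_k .
$$

Consequently all exponent vectors of $Q_i$ lie in

$$
\Delta=\Big\{z\in R^b\ \Big|\ z\ge0,\ \sum_jz_j\le2,\ \sum_{j\in C}z_j\le1\text{ for every class }C\Big\}.
$$

A translation of $\psi$ preserves this property and moves our finitely many zeros off the coordinate hyperplanes. By Proposition 2.3, their number is at most $b!\,\mathrm{vol}(\Delta)$.

*Step 3: the volume.* The simplex $\{z\ge0\mid\sum_jz_j\le2\}$ has volume $2^b/b!$. Its subsets $\{\sum_{j\in C}z_j>1\}$ are pairwise disjoint. Let $z$ be uniform on the simplex and $C\neq\emptyset$. Then $\frac12\sum_{j\in C}z_j$ is distributed as the $|C|$th smallest of $b$ independent uniform variables on $[0,1]$. It exceeds $1/2$ with probability $2^{-b}\sum_{k<|C|}\binom bk$. Thus $b!\,\mathrm{vol}(\Delta)$ is the number in (9). $\square$

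## 5 Attainment of the Bounds for Two Leaders

From now on, $N=2$. We construct games using the absolute value form of the complementarity system.

Take $E\in R^{m\times m}$ with $\|E\|<1$, vectors $e^1,e^2,r\in R^m$, and matrices $W_1,W_2$ with

$$W_1+W_2=I,\qquad\mathrm{rank}\,W_\nu\le n_\nu .$$

Writing $\Sigma=\mathrm{diag}(\sigma)$, consider the following system in $(\sigma,\lambda^1,\lambda^2)$:

$$
\lambda^\nu=\Sigma\rho^\nu,\qquad\rho^\nu:=e^\nu+E\lambda^\nu\quad(\nu=1,2),\qquad W_1\lambda^1+W_2\lambda^2=r .\tag{11}
$$

**Lemma 5.1.** *Suppose that (11) has $k$ nonsingular solutions with $\sigma\in(-1,1)^m$. Then there are bounded boxes $X^1,X^2$ and a nonempty open set of LQ data for which the cell with $\mathcal F=X$ and $\beta=\{1,\dots,m\}$ has at least $k$ simple solutions. If, in addition,*

$$
(I-E\Sigma)^{-1}e^\nu>0\qquad\text{for all }\sigma\in[-1,1]^m\text{ and }\nu=1,2,\tag{12}
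$$

*then the open set can be chosen to consist of convex games.*

*Proof.* Factor $W_\nu=Y_\nu L_\nu^T$ with $Y_\nu,L_\nu\in R^{m\times n_\nu}$. Put $Y=(Y_1,Y_2)$ and $L=(L_1,L_2)$, so that $YL^T=I$. Let

$$J=I-Y^TL,\qquad H=L^TL+J^TJ .$$

Then $H$ is symmetric positive definite. Since $JY^T=0$, we have $YH=L$. Hence $H$ maps $\ker L$ bijectively onto $\ker Y$.

Write $s=y+w$ and $z=y-w$, and define the shared system by

$$
z=Lx+E^Ts.\tag{13}
$$

Equivalently,

$$M=(I+E^T)^{-1}(I-E^T),\qquad K=-(I+E^T)^{-1}L,\qquad q=0 .$$

If $w=My$ and $y\ne0$, then $4y^Tw=\|s\|^2-\|E^Ts\|^2>0$. So $M$ is a P-matrix.

Let leader $\nu$ minimize

$$\tfrac12x^THx-r^TLx+(e^\nu)^Ts .$$

Since $s=(I+M)y+Kx$, this is an LQ game after terms independent of $(x^\nu,y)$ are dropped.

Put $\sigma=2d-\mathbf 1$. The equation $(I-D)\dot y+D\dot w=0$ becomes $\dot s=\Sigma\dot z$. By (13), the gradient of $(e^\nu)^Ts$ with respect to $x$ is $L^T\lambda^\nu$, where $\lambda^\nu=(I-\Sigma E)^{-1}\Sigma e^\nu$. Thus

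$$
F=Hx-L^Tr+(L_1^T\lambda^1,\,L_2^T\lambda^2).
$$

For $\beta=\{1,\dots,m\}$ and a full-dimensional $\mathcal F$, condition (T1) holds and $\mathcal A=\ker L$. The equation $F=0$ has a solution $x\in\ker L$ if and only if $Y$ annihilates $F-Hx$, that is, $W_1\lambda^1+W_2\lambda^2=r$. This solution is unique. The same reasoning applies to the linearized equations. We thus obtain $k$ simple solutions, once the boxes are chosen to contain them in the interior. They persist by Lemma 3.4.

Now assume (12), and omit the index $\nu$. Fix $\mu>0$ and $x$, with the associated $\sigma$, $\lambda$ and $\rho=(I-E\Sigma)^{-1}e>0$. For any other $x'$, with associated $(s',z')$, equation (13) gives

$$
e^Ts'=\lambda^TLx'+\sum_i\rho_i(s_i'-\sigma_iz_i'),\qquad s_i'=\sqrt{(z_i')^2+4\mu^2}.
$$

Since $\sigma_i=z_i/s_i$, the $i$th summand is minimal at $z_i'=z_i$. Hence $e^Ts$, as a function of $x$, has a supporting affine function at every point and is convex. Convexity for $\mu=0$ follows by passing to the limit.

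Any nearby LQ game has the same form, with

$$E^T=(I-M)(I+M)^{-1},\qquad e^\nu=(I+M^T)^{-1}c^\nu,$$

up to a constant term in (13) and affine terms in the objective functions. Condition (12) and the positive definiteness of $H_{\nu\nu}$ are open conditions. So nearby games are convex as well. $\square$

We first choose the parameters so that (11) becomes the problem of factoring a polynomial. Factorization is a known source of bilinear systems with many real solutions; see Soprunova and Sottile [13].

**Theorem 5.2.** *Let $n_1,n_2\ge1$ and $m=n$. There are bounded boxes $X^1,X^2$ and a nonempty open set of convex LQ games with the following property. For all small $\mu>0$, $\mathrm{NEP}_\mu$ has $\binom n{n_1}$ distinct global Nash equilibria that converge, as $\mu\downarrow0$, to one global Nash equilibrium $\bar x$ of $\mathrm{NEP}_0$. For the transversal games in this set, $\mathrm{sp}(\bar x)=\binom n{n_1}$.*

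*Proof.* We represent a polynomial in $\tau$ by its vector of values at $\tau=1,\dots,n$, and multiply such vectors componentwise. Then $R^n=\mathcal U_1\oplus\mathcal U_2$, where

$$
\mathcal U_1=\mathrm{span}(\tau,\dots,\tau^{n_2}),\qquad\mathcal U_2=\mathrm{span}(\tau^{n_2+1},\dots,\tau^n).
$$

Let $W_1$ be the projection onto $\mathcal U_2$ along $\mathcal U_1$, and let $W_2=I-W_1$. Their ranks are $n_1$ and $n_2$.

For $\delta,\epsilon>0$, put

$$
\varphi(\tau)=\prod_{j=1}^n(1+\epsilon j\tau),\qquad\kappa=\tau^{n_2},\qquad h=\kappa(\varphi-1)/\delta,
$$

$$
E=-\delta W_1,\qquad e^1=\mathbf 1,\qquad e^2=\kappa+\delta W_1h,\qquad r=W_2h .
$$

The last equation of (11) says that $\lambda^1\in\mathcal U_1$ and $\lambda^2\in h+\mathcal U_2$. Its solutions are parametrized by

$$
\lambda^1=(\xi-1)/\delta,\qquad\lambda^2=h-\kappa(\eta-1)/\delta=\kappa(\varphi-\eta)/\delta,
$$

where $\xi$ and $\eta$ are polynomials with $\deg\xi\le n_2$, $\deg\eta\le n_1$ and $\xi(0)=\eta(0)=1$.

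Substitution gives $\rho^1=\mathbf 1$ and $\rho^2=\kappa\eta$. The remaining equations of (11) are therefore

$$
1+\delta\sigma_i=\xi(i),\qquad\xi(i)\eta(i)=\varphi(i)\qquad(i=1,\dots,n).
$$

The polynomial $\xi\eta-\varphi$ has degree at most $n$ and also vanishes at $0$. Hence the second group of equations means $\xi\eta=\varphi$. It has $\binom n{n_1}$ solutions, obtained by distributing the linear factors of $\varphi$.

Each solution is nonsingular. Indeed, $\dot\xi\eta+\xi\dot\eta=0$ and coprimality imply that $\xi$ divides $\dot\xi$. Since $\deg\dot\xi\le\deg\xi$ and $\dot\xi(0)=0$, we get $\dot\xi=\dot\eta=0$.

Choose $\delta$ so small that $\|E\|<1$ and that (12) holds with $\mathbf 1$ and $\kappa$ in place of $e^1$ and $e^2$. As $\epsilon\downarrow0$, we have $e^2\to\kappa$, and $\sigma\to0$ at every solution. So Lemma 5.1 applies with (12) for small $\epsilon$.

Since $m=n$ and (T1) holds, the cell is the single point $\bar x=-K^{-1}q$. Proposition 3.5(a) and convexity give the global Nash equilibria. Their limit is a global Nash equilibrium by [8, Theorem 4.5]. The last assertion follows from Theorem 4.1. $\square$

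Every open set of LQ data contains transversal games, by Proposition 3.3. Thus (6) is sharp for $N=2$. A different choice of parameters shows that Theorem 4.3 is sharp for every $b$.

**Theorem 5.3.** *Let $n_1,n_2\ge1$ and $1\le b\le n$. There are bounded boxes $X^1,X^2$ and a nonempty open set of LQ games with $m=b$ in which a cell $\mathcal C$ with $b$ degenerate indices satisfies $\mathrm{sp}(\mathcal C)\ge B(b;n_1,n_2)$. Equality holds for the transversal games in this set. If $b\le\min(n_1,n_2)$ or $b=n$, the games can be chosen convex.*

*Proof.* The convex case $b=n$ is Theorem 5.2. In general, use the classes (8). Put $\omega_i=1$ on $C_1$ and $\omega_i=0$ on $C_2$, and give distinct negative values $\omega_i$ to the singletons. Let

$$
W_1=\mathrm{diag}(\omega),\quad W_2=I-W_1,\quad r=0,\quad e^1=\mathbf 1-\omega+a,\quad e^2=-\omega+a,
$$

where $a\in R^b$ and $E$ will be chosen below. The rank conditions hold by (7).

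The last equation of (11) is solved by $\lambda_i^1=(1-\omega_i)\psi_i$ and $\lambda_i^2=-\omega_i\psi_i$. Combine the two remaining equations of index $i$, first with coefficients $(1,-1)$ and then with coefficients $(\omega_i,1-\omega_i)$. This invertible operation gives

$$
\psi_i=\sigma_i\big(1+(E\psi)_i\big),\qquad\sigma_i(a+G\psi)_i=0,\qquad G_{ij}:=(\omega_i-\omega_j)E_{ij}.
$$

Near $\psi=0$ we can eliminate $\sigma$, which leaves

$$
\psi_i\,(a+G\psi)_i=0\qquad(i=1,\dots,b).\tag{14}
$$

Call $S\subseteq\{1,\dots,b\}$ *balanced* if $|S\cap C|\le|S|/2$ for every class $C$. List a nonempty balanced set class by class, and shift the list cyclically by $\max_C|S\cap C|$ places. This permutation moves every element to a different class. Therefore $\det G_{SS}$ is a nonzero polynomial in $E$. Choose $E$ with $\|E\|<1$ such that all these determinants are nonzero.

For each balanced $S$, define $\psi^S$ by $G_{SS}\psi_S=-a_S$ and $\psi_i=0$ for $i\notin S$. The quantities $\psi_i^S$ for $i\in S$, and $(a+G\psi^S)_i$ for $i\notin S$, are nonzero linear forms in $a$. Choose $a$ such that none of them vanishes. Then the $\psi^S$ are distinct nonsingular solutions of (14). After scaling $a$ down, they give nonsingular solutions of (11) with $\sigma\in(-1,1)^b$.

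It remains to count balanced sets. At most one class can contain more than half of $S$. A class $C$ does so exactly when the symmetric difference of $S$ and $C$ has fewer than $|C|$ elements. This happens for $\sum_{k<|C|}\binom bk$ sets $S$. The number of balanced sets is thus (9). Now apply Lemma 5.1, Proposition 3.5(a) and Theorem 4.3.

If $b\le\min(n_1,n_2)$, then $\omega<0$. Choosing $E$, and then $a$, sufficiently small gives (12). $\square$

## 6 Splitting of a Unique Nash Equilibrium

Theorem 5.2 does not say that $\bar x$ is the only equilibrium of $\mathrm{NEP}_0$. We now show that, for $n_1=n_2$, requiring uniqueness costs less than a factor of two.

In this section we consider *linear games*, that is, LQ games with $H=0$, $X=R^n$ and $m=n$. Define the affine sets

$$
\mathcal D_\nu=\{(u,v)\mid v=c^\nu-M^Tu,\ K_\nu^Tu=g^\nu\}.
$$

A pair $(u,v)$ belongs to $\mathcal D_\nu$ if and only if, whenever $w=My+Kx+q$,

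$$
(g^\nu)^Tx^\nu+(c^\nu)^Ty=v^Ty+u^Tw+\text{a function of }x^{-\nu}\text{ alone}.\tag{15}
$$

The next lemma removes the complementarity condition by linear programming duality, in the spirit of Mangasarian [9].

**Lemma 6.1.** *Consider a linear game with $K$ nonsingular, and assume the following.*

(i) *The set $\mathcal D_1\cap\{v\ge0\}$ is bounded, contains a point with $v>0$, and lies in $\{u>0\}$.*

(ii) *The set $\mathcal D_2\cap\{u\ge0\}$ is bounded, contains a point with $u>0$, and lies in $\{v>0\}$.*

*Then $\bar x=-K^{-1}q$ is the only global Nash equilibrium of $\mathrm{NEP}_0$. Moreover, the zeros of (10) in $\mathcal D_1\times\mathcal D_2$ with all components positive give distinct global Nash equilibria of $\mathrm{NEP}_\mu$ for every $\mu>0$, and these converge to $\bar x$. The assumptions persist under small changes of $(g,c,M,K,q)$.*

*Proof.* Fix $x^2$ and drop the condition $y^Tw=0$ from the problem of leader 1. The resulting linear program is feasible. The feasible set of its dual is $\mathcal D_1\cap\{u,v\ge0\}$, which is nonempty by (i). So both programs have optimal solutions.

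Since $u>0$ at a dual solution, every primal solution has $w=0$ and thus satisfies the dropped condition. Hence all best responses of leader 1 have $w=0$. In the same way, all best responses of leader 2 have $y=0$. A global Nash equilibrium must therefore satisfy $Kx+q=0$. Conversely, $\bar x$ is a global Nash equilibrium by (15), applied with nonnegative $(u,v)$.

At a positive zero of (10), we have $v^\nu=Tu^\nu$ for both $\nu$, with a common $t>0$. Subject to $y_iw_i=\mu^2$ and $y_i,w_i>0$, the function $v_i^\nu y_i+u_i^\nu w_i$ is minimized at

$$y_i=\mu/\sqrt{t_i},\qquad w_i=\mu\sqrt{t_i}.$$

By (15), the corresponding point $x=\bar x+K^{-1}(w-My)$ is a global Nash equilibrium of $\mathrm{NEP}_\mu$. Distinct zeros give distinct points, because $x$ determines $t$, and $u^\nu=(T+M^T)^{-1}c^\nu$.

Finally, $\mathcal D_\nu$ has an affine parametrization that depends continuously on the data, so a point with $v>0$ persists in (i). Along any sequence of data converging to the given data, the sets in (i) are eventually uniformly bounded, since otherwise the original set would have a recession direction. Their cluster points lie in the original set, where $u>0$. Thus (i) persists, and so does (ii). $\square$

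**Lemma 6.2.** *There are injective affine maps*

$$a(\xi)=a_0+A\xi\quad(\xi\in R^{n_2}),\qquad\tilde a(\eta)=\tilde a_0+\tilde A\eta\quad(\eta\in R^{n_1})$$

*into $R^n$ such that the sets $\{\xi\mid a(\xi)\ge0\}$ and $\{\eta\mid\tilde a(\eta)\ge0\}$ are bounded, and the system*

$$
a_i(\xi)\,\tilde a_i(\eta)=1\qquad(i=1,\dots,n)\tag{16}
$$

*has $2\binom{n-2}{n_1-1}$ nonsingular solutions with $a>0$ and $\tilde a>0$.*

*Proof.* Regard $\xi$ and $\eta$ as polynomials of degrees less than $n_2$ and $n_1$. Let $\varphi(\tau)=\prod_{j=1}^{n-2}(1+j\tau)$. For $\delta>0$, put

$$
a_i=\xi(i),\qquad\tilde a_i=\eta(i)/\varphi(i)\qquad(i<n),
$$

$$
a_n=1-\delta\sum_{i<n}a_i,\qquad\tilde a_n=2\Big(1-\delta\sum_{i<n}\tilde a_i\Big).
$$

Injectivity and boundedness are immediate.

The first $n-1$ equations of (16) mean $\xi\eta=\varphi$. There are $\binom{n-2}{n_1-1}$ factorizations $\xi_0\eta_0=\varphi$ with $\xi_0(0)=1$ and admissible degrees. Each gives a curve $(\xi,\eta)=(\chi\xi_0,\eta_0/\chi)$, $\chi>0$. By coprimality, the kernel of the linearization of these $n-1$ equations is the tangent line of the curve.

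On the curve, the last equation reads

$$
(1-\delta\Xi\chi)(1-\delta\tilde\Xi/\chi)=\tfrac12,
$$

with positive constants $\Xi,\tilde\Xi$ independent of $\delta$. For small $\delta$, the left side is strictly concave on $[\delta\tilde\Xi,\,1/(\delta\Xi)]$ and vanishes at the endpoints. Its maximum is $\big(1-\delta\sqrt{\Xi\tilde\Xi}\big)^2>1/2$. So there are two simple roots, and both factors are positive at them. $\square$

**Theorem 6.3.** *Let $n_1,n_2\ge1$. There is a nonempty open set of data $(g,c,M,K,q)$ of linear games for which $\mathrm{NEP}_0$ has exactly one global Nash equilibrium $\bar x$, while $\mathrm{NEP}_\mu$ has at least $2\binom{n-2}{n_1-1}$ global Nash equilibria for every $\mu>0$. These equilibria converge to $\bar x$ as $\mu\downarrow0$.*

*Proof.* Take the maps of Lemma 6.2. Choose $\epsilon\in(0,1)$ so that all components of $a$ and $\tilde a$ are less than $1/\epsilon$ on the two bounded sets. At the positive solutions of (16), all components then lie in $(\epsilon,1/\epsilon)$.

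*Step 1: the shared system.* We claim that there is a positive diagonal matrix $\Gamma$ such that

$$
\big(\mathrm{diag}(\pi)A,\ \Gamma\tilde A\big)\ \text{ is nonsingular for all }\pi\in[\epsilon,1/\epsilon]^n.\tag{17}
$$

By Laplace expansion, the determinant is

$$
\sum_{|S|=n_1}\pm\det A_{S^c\cdot}\,\det\tilde A_{S\cdot}\prod_{i\notin S}\pi_i\prod_{i\in S}\Gamma_{ii}.
$$

Some product $\det A_{S^c\cdot}\det\tilde A_{S\cdot}$ is nonzero, because (16) has a nonsingular solution. Take $\Gamma_{ii}=\vartheta^{2^i}$. Different sets $S$ give different powers of $\vartheta$, so for large $\vartheta$ one term dominates uniformly in $\pi$. This proves (17).

Put $\hat y=y-\epsilon w$ and $\hat w=w-\epsilon y$, and impose the linear relations

$$
x^1=\tilde A^T\Gamma\hat w,\qquad x^2=A^T\hat y.\tag{18}
$$

Suppose that (18) holds with $x=0$ and $y_iw_i\le0$ for all $i$. Then $\hat y_i=-\pi_i\hat w_i$ for some $\pi_i\in[\epsilon,1/\epsilon]$. By (17), $\hat w=\hat y=0$, and so $y=w=0$.

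The special case $y=0$ shows that (18) can be solved in the form $w=My+Kx$, with $K$ nonsingular. The general case then shows that $M$ is a P-matrix.

*Step 2: the objective functions.* Let leaders 1 and 2 minimize, respectively,

$$
a_0^T\hat y+\mathbf 1^T\hat w\qquad\text{and}\qquad\mathbf 1^T\Gamma\hat y+\tilde a_0^T\Gamma\hat w .
$$

Up to terms depending only on the rival's strategy, this is a linear game. By (18), replacing $a_0$ by $a(\xi)$ adds only $\xi^Tx^2$ to the first function. Replacing $\tilde a_0$ by $\tilde a(\eta)$ adds only $\eta^Tx^1$ to the second. Since $\dim\mathcal D_1=n_2$ and $\dim\mathcal D_2=n_1$, it follows from (15) that

$$
\mathcal D_1=\big\{\big(\mathbf 1-\epsilon a(\xi),\ a(\xi)-\epsilon\mathbf 1\big)\big\},\qquad
\mathcal D_2=\big\{\big(\Gamma(\tilde a(\eta)-\epsilon\mathbf 1),\ \Gamma(\mathbf 1-\epsilon\tilde a(\eta))\big)\big\}.
$$

Conditions (i) and (ii) of Lemma 6.1 hold by the choice of $\epsilon$. On $\mathcal D_1\times\mathcal D_2$, we have

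$$
u_i^1v_i^2-u_i^2v_i^1=\Gamma_{ii}(1-\epsilon^2)(1-a_i\tilde a_i).
$$

Hence (10) has $2\binom{n-2}{n_1-1}$ positive nonsingular zeros. They persist under small changes of the data, and Lemma 6.1 completes the proof. $\square$

The ratio of this number to the bound (6) is $2n_1n_2/(n(n-1))$. It exceeds $1/2$ when $n_1=n_2$.

## 7 Numerical Examples

All values in this section are exact.

**Example 7.1.** Two leaders choose unconstrained scalars $x_1$ and $x_2$, and share the system

$$
w_1=y_1-y_2+x_2,\qquad w_2=y_2+x_1+x_2,\qquad y,w\ge0,\quad y^Tw=0 .
$$

They minimize $x_1+10y_1$ and $gx_2+5y_1+5y_2$, respectively, where $0<g<5$. The response is

$$y_2=\max(0,-x_1-x_2),\qquad y_1=\max(0,y_2-x_2).$$

The best responses are $x_1=\min(-x_2,-2x_2)$ and $x_2=\max(0,-x_1)$, independently of $g$. So the origin is the only global Nash equilibrium.

Smoothing replaces $\max(0,\cdot)$ by an increasing convex function. Both smoothed objective functions are therefore convex, and their stationarity conditions are

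$$
d_1d_2=\frac1{10},\qquad d_1+d_2=\frac{2g-1}{10}.
$$

For $g=4$, there are exactly two global Nash equilibria for every $\mu>0$. They are shown in Table 1. For $g=3$, the equations have no real solution, and no smoothed game has an equilibrium. Thus the splitting number is not determined by the best responses of the original game.

**Table 1. Equilibria of the Smoothed Games in Example 7.1 with $g=4$**

| $d$ | $x$ | $y$ | $w$ |
|---|---|---|---|
| $(1/2,\ 1/5)$ | $(\mu,\ \mu/2)$ | $(\mu,\ \mu/2)$ | $(\mu,\ 2\mu)$ |
| $(1/5,\ 1/2)$ | $(-5\mu/2,\ 5\mu/2)$ | $(\mu/2,\ \mu)$ | $(2\mu,\ \mu)$ |

**Example 7.2.** Let $n_1=n_2=3$, as in the larger test problems of [8]. Table 2 lists the largest number of branches that can end in one cell of a transversal LQ game. With six complementarity constraints, 20 global Nash equilibria can converge to one point, and at least 12 can converge to a unique equilibrium.

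**Table 2. Values of $B(b;3,3)$**

| $b$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $B$ | 1 | 1 | 2 | 5 | 12 | 19 | 20 |

## 8 Conclusions

We have studied how many equilibria of smoothed games with a shared P-matrix constraint can have a common limit. For transversal games, the number is bounded by a multinomial coefficient. For two leaders, the bound is attained even by convex LQ games, and we have found the exact maximum for each cell of a transversal LQ game. In linear games, exponentially many global Nash equilibria can emerge from a unique one.

Three questions remain open here:

- the exact maximum for three or more leaders;
- the exact maximum when the original equilibrium is unique;
- whether the bound of Theorem 4.3 is attained by global Nash equilibria when $\min(n_1,n_2)<b<n$.
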